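# Finite-sample credible bounds for means from a Markov renewal process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonexplosive Markov renewal process with countably many states is observed over a fixed period, along one or several independent paths. The parameter is the mean of a nonnegative function of the cycle between successive visits to a given state. Give each unfinished cycle its least possible value, set the two largest values to zero, and form the noninformative Dirichlet posterior. We prove that its $\alpha$-quantile is a lower confidence bound of level $1-\alpha$, for every period and every transition kernel. No recurrence or mixing condition is needed. If the function has finite positive variance, the number of paths is fixed and the number of cycles tends to infinity, the bound agrees to first order with the normal-theory bound and its coverage tends to $1-\alpha$. This holds even when the mean return time is infinite. The coverage inequality extends to i.i.d. sampling under every finite stopping rule whose continuation set is closed under taking subsequences.

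*Key words and phrases.* Markov renewal process, Dirichlet posterior, frequentist coverage, random sample size, Stein's method.

## 1. Introduction

This paper shows that a small change in the data turns a Bayesian credible bound from a Markov renewal process into a finite-sample confidence bound. Phelan (1990) proved that Dirichlet priors on the transition probabilities, together with the Beta process priors of Hjort (1990) on the hazards, are conjugate for observation over $[0,t]$. The delicate point in his proof is that the observations themselves decide where the record ends. He closed by proposing approximate Bayesian confidence sets, and he named mean sojourn times and renewal functions as further parameters of interest.

His theorem says that the way the record ends does not affect the form of the posterior. Our main result is a frequentist counterpart. For the mean of a nonnegative function of a cycle, it suffices to evaluate the unfinished cycles pessimistically and to move two observations to zero. The lower credible bound then has at least its nominal coverage. With finite positive variance and a fixed number of paths, this costs nothing to first order as the number of cycles grows.

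The closest earlier result concerns a fixed number of independent nonnegative variables. Gaffke (2005) conjectured that the Dirichlet posterior with one extra observation at zero gives a valid test for their mean; see also Learned-Miller and Thomas (2020). Vlassis and Thomas (2026) proved the conjecture. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) showed that, for bounded i.i.d. data, the resulting interval has the normal-theory width. Gaffke's test does not carry over unchanged to our setting. Section 4 shows that it can exceed its level when applied to the sojourns that a renewal process begins in $[0,t]$.

Other methods give up either the finite-sample guarantee or the normal-theory width. The regenerative methods of Crane and Iglehart (1975) and Bertail and Clémençon (2006) are asymptotic and impose moment conditions on the cycles. Concentration inequalities such as those of Paulin (2015) require a bound on the mixing time or the spectral gap. Confidence sequences [Howard, Ramdas, McAuliffe and Sekhon (2021); Waudby-Smith and Ramdas (2024)] tolerate every stopping rule, and so must respect the law of the iterated logarithm. One can also fix the number of cycles in advance, but this is efficient only if the number that fit into the period is predictable, and with heavy-tailed return times it need not be. We know of no earlier finite-sample bound for general means that attains the normal-theory width in that case.

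Our approach is a form of the method of Stein (1972). It rests on an identity obtained by deleting one observation from a stopped sample. Exchangeability under a time budget was used by Glynn and Heidelberger (1990) to compute bias. We insert into our identity a function built from the products $\prod_k(1+\theta\xi_k)$, which are familiar from Cover (1991) and Wang and Zhao (2003). The theorem of Vlassis and Thomas is not used, although Proposition 3.3 shares with their proof the idea of adding exponential variables one at a time in a prescribed order.

Section 2 describes the sampling scheme and the posterior. Section 3 states the two theorems, establishes four propositions and then proves the theorems. Section 4 treats nonlinear parameters, gives the counterexample and records the limits of the results.

## 2. Markov renewal processes and the posterior

### 2.1. Markov renewal processes

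Let $(J_n,S_n)$, $n\ge0$, be a Markov renewal process with countable state space $E$, with $S_0=0$, and with transition distributions

$$Q_{ij}(s)=\mathbb P(J_{n+1}=j,\ S_{n+1}-S_n\le s\mid J_n=i).$$

We assume only that $S_n\to\infty$ almost surely. We observe $r\ge1$ independent paths, the $l$th over a fixed interval $[0,t_l]$. Their initial laws are arbitrary.

Fix a state $i$. A *cycle* is the piece of a path from a visit to $i$ until the next visit, with time measured from its start. Its duration is denoted by $\ell$. If there is no next visit, the cycle is the rest of the path and $\ell=\infty$. Let $P$ be the law of a cycle, let $\psi\ge0$ be a measurable function of a cycle, and put

$$\mu=\int\psi\,dP .$$

Examples are $Q_{ij}(s)$, the mean sojourn time in $i$, the probability of reaching a given set before returning to $i$, and the expected cost of a cycle.

Let $Z_1,\dots,Z_T$ be the cycles that begin during observation, listed path by path, and put $Y_k=\psi(Z_k)$. At most $r$ of these cycles are unfinished. Let $\underline Y_k$ be a function of the data with $0\le\underline Y_k\le Y_k$, and with $\underline Y_k=Y_k$ for finished cycles. The choice $\underline Y_k=0$ is always available for an unfinished cycle. If $\psi$ is the sojourn time in $i$, one may use the part of that sojourn which was observed.

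The next definition isolates the property of $T$ that we need. We write $z_{1:n}=(z_1,\dots,z_n)$.

**Definition 2.1.** A measurable set $\mathcal C$ of finite sequences is *hereditary* if it contains the empty sequence and every subsequence of each of its members. It is *symmetric* if it is closed under permutations. Given an i.i.d. sequence $Z_1,Z_2,\dots$, the variable

$$T=\min\{n: Z_{1:n}\notin\mathcal C\}$$

is called a hereditary time, or a symmetric hereditary time, accordingly.

Our sampling scheme has this form. Condition on the times $\sigma_l$ of the first visits to $i$, and discard the paths with $\sigma_l>t_l$. If none remains, then $T=0$. By the strong Markov property, each remaining path supplies an i.i.d. sequence with law $P$, stopped when the total duration first exceeds $t_l-\sigma_l$. Placed end to end, these have the law of a single i.i.d. sequence stopped after the successive exceedances.

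That time is the first $n$ at which $Z_{1:n}$ can be cut into consecutive blocks, one for each remaining path, with block $l$ of total duration greater than $t_l-\sigma_l$. Indeed, it is optimal to end each block as early as possible. If a subsequence can be cut in this way, so can the whole sequence. Hence, given the $\sigma_l$, the variable $T$ is a finite hereditary time. It is symmetric when $r=1$. Nothing is assumed about the dependence between $\psi$ and $\ell$.

### 2.2. The posterior

Throughout, $W_0,W_1,\dots$ are independent standard exponential variables, independent of the data, and $0<\alpha<1$.

**Definition 2.2.** For $y\in[0,\infty)^n$, let $\Pi_y$ be the law of

$$\sum_{k=1}^nD_ky_k,\qquad D_k=\frac{W_k}{W_1+\dots+W_n}.$$

For $n=0$ it is the unit mass at zero. Let $y^\circ$ be $y$ with its two largest entries replaced by zero, or with all entries so replaced if $n\le2$. The *credible bound* is

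$$L_\alpha(y)=\inf\{x:\Pi_{y^\circ}[0,x]\ge\alpha\}. \tag{2.1}$$

The law $\Pi_y$ is the posterior of the mean under the Bayesian bootstrap of Rubin (1981). If $\psi$ depends only on the sojourn in $i$, or only on the next state, it is Phelan's posterior for $\mu$ from complete observations, with the prior weights set to zero. For $n\ge2$, $\Pi_{y^\circ}$ is the posterior of the mean given the $n-2$ smallest values, under a Dirichlet process prior with mass two at zero [Ferguson (1973)].

Order statistics are monotone, so $\Pi_{y^\circ}$ increases stochastically with each coordinate of $y$. In particular,

$$L_\alpha(\underline Y)\le L_\alpha(Y). \tag{2.2}$$

## 3. Coverage of the credible bound

Let $z_\alpha$ be the upper $\alpha$-point of the standard normal law, and let $\bar Y$ be the average of $Y=(Y_1,\dots,Y_T)$.

**Theorem 3.1.** *Consider the nonexplosive Markov renewal process and the sampling scheme of Section 2.1, with $\psi\ge0$.*

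*(i) For all transition distributions, all $r$ and all $t_1,\dots,t_r$,*

$$\mathbb P\big(L_\alpha(\underline Y)\le\mu\big)\ge1-\alpha .$$

*(ii) Fix the process, $\psi$, $r$ and $\alpha$. Suppose that $\psi$ has variance $\sigma^2\in(0,\infty)$ under $P$, and that the periods grow so that $T\to\infty$ in probability. Then*

$$L_\alpha(\underline Y)=\bar Y-\frac{(z_\alpha+o_P(1))\,\sigma}{\sqrt T},\qquad \mathbb P\big(L_\alpha(\underline Y)\le\mu\big)\to1-\alpha. \tag{3.1}$$

The condition $T\to\infty$ holds as the periods tend to infinity whenever $i$ is recurrent and is reached with probability one. The mean return time may be infinite. If $\psi\le c$, the theorem applied to $c-\psi$ gives an upper bound, and hence a two-sided interval.

The coverage inequality follows from a result about i.i.d. sequences.

**Theorem 3.2.** *Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on a measurable space, and let $T$ be an almost surely finite hereditary time. Let $Y_k=\psi(Z_k)\ge0$ have finite mean $\mu$, and put $Y=(Y_1,\dots,Y_T)$. Then*

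$$\mathbb P\big(\Pi_{Y^\circ}[0,\mu]\le\alpha\big)\le\alpha. \tag{3.2}$$

*If $T$ is symmetric, (3.2) also holds when the entries replaced by zero are $Y_T$ and the largest of the others.*

For one path, therefore, the unfinished cycle can serve as one of the two zeros.

The proofs rest on four propositions. The first reduces hereditary times to symmetric ones.

**Proposition 3.1.** *Let $T$ be an almost surely finite hereditary time. There are symmetric hereditary times $T_a$, $0<a<1$, almost surely finite for almost every $a$, such that*

$$\mathbb E f(Z_{1:T})=\int_0^1\mathbb E f(Z_{1:T_a})\,da$$

*for every bounded measurable symmetric function $f$ of finite sequences.*

**Proof.** Let $p(z)$ be the proportion of the orderings of $z$ that belong to $\mathcal C$. Deleting a given entry from a uniformly random ordering leaves a uniformly random ordering of the other entries. Since $\mathcal C$ is hereditary, deleting an entry therefore cannot decrease $p$. So $\{p>a\}$ is symmetric and hereditary. Let $T_a$ be the corresponding time. By exchangeability,

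$$\begin{aligned}
\mathbb E[f(Z_{1:n});T=n]&=\mathbb E\big[f(Z_{1:n})\{1_{\mathcal C}(Z_{1:n-1})-1_{\mathcal C}(Z_{1:n})\}\big]\\
&=\mathbb E\big[f(Z_{1:n})\{p(Z_{1:n-1})-p(Z_{1:n})\}\big]\\
&=\int_0^1\mathbb E[f(Z_{1:n});T_a=n]\,da .
\end{aligned}$$

Sum over $n$. The case $f=1$ gives the finiteness. □

The second proposition is the deletion identity. For a list $z$, we write $z-k$ for $z$ without its $k$th entry.

**Proposition 3.2.** *Let $T$ be a bounded symmetric hereditary time and put $N=T-1$. Let $\omega(z;x,x')$ be symmetric in the finite sequence $z$, antisymmetric in $(x,x')$, and integrable under each product power of $P$. Then*

$$\mathbb E\Big[\sum_{k=1}^N\omega(Z_{1:N}-k;Z_k,Z_T)+T\int\omega(Z_{1:N};Z_T,x)\,P(dx)\Big]=0. \tag{3.3}$$

**Proof.** Put $I_n=1_{\mathcal C}(Z_{1:n})$ and $\omega_n=\omega(Z_{1:n-1};Z_n,Z_{n+1})$. Interchanging $Z_n$ and $Z_{n+1}$ changes the sign of $\omega_n$ and preserves $I_{n-1}$ and $I_{n+1}$. Hence $\mathbb E\omega_nI_{n-1}=\mathbb E\omega_nI_{n+1}=0$.

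Since $1(N=n)=I_n-I_{n+1}$ is symmetric in $Z_1,\dots,Z_n$, the first term of (3.3) has expectation

$$\sum_{n\ge1}n\,\mathbb E\,\omega_n(I_n-I_{n+1})=\sum_{n\ge1}n\,\mathbb E\,\omega_nI_n .$$

Since $1(T=n)=I_{n-1}-I_n$ does not involve $Z_{n+1}$, the second has expectation

$$\sum_{n\ge1}n\,\mathbb E\,\omega_n(I_{n-1}-I_n)=-\sum_{n\ge1}n\,\mathbb E\,\omega_nI_n .\qquad\square$$

The remaining two propositions are deterministic. For a list $\eta=(\xi_1,\dots,\xi_n)$ with entries in $[-1,\infty)$, put

$$M_\eta(\theta)=\prod_{k=1}^n(1+\theta\xi_k).$$

The next result compares integrals of this polynomial with a Dirichlet probability.

**Proposition 3.3.** *If $b>0$ and $b\ge\xi_k$ for all $k$, then*

$$\frac{\int_{-1/b}^0M_\eta(\theta)\,d\theta}{\int_{-1/b}^1M_\eta(\theta)\,d\theta}\le\mathbb P\Big(\sum_{k=1}^n\xi_kW_k\le W_0\Big). \tag{3.4}$$

**Proof.** We may delete zero entries and assume $\xi_1\le\dots\le\xi_n$. Let $M_k$ be the product of the first $k$ factors. Put $\Theta_k=(-1/\xi_k,1)$ if $\xi_k>0$, and $\Theta_k=(-\infty,1)$ if $\xi_k<0$ or $k=0$.

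For real $u$, let $p_k(u)$ be the probability of $\{\theta<0\}$ under the density proportional to $M_k(\theta)e^{\theta u}$ on $\Theta_k$. If $\Theta_k$ is unbounded and $u\le0$, put $p_k(u)=1$. Each $p_k$ is continuous and nonincreasing, and is smooth except possibly at zero. We show by induction that

$$p_k(u)\le K_k(u):=\mathbb P\Big(u+\sum_{l\le k}\xi_lW_l\le W_0\Big). \tag{3.5}$$

For $k=0$ both sides equal $\min(1,e^{-u})$. For $k\ge1$ write $\xi=\xi_k$. It suffices to prove that, for $u\neq0$,

$$p_k(u)-\xi p_k'(u)\le p_{k-1}(u). \tag{3.6}$$

Indeed, integration by parts then gives

$$p_k(u)=\int_0^\infty e^{-v}(p_k-\xi p_k')(u+\xi v)\,dv\le\int_0^\infty e^{-v}K_{k-1}(u+\xi v)\,dv=K_k(u).$$

If $\xi<0$ and $u<0$, both sides of (3.6) equal one. Otherwise let $\nu$ be the probability density proportional to $M_{k-1}(\theta)e^{\theta u}$ on $\Theta_k$. Since $\Theta_k$ is obtained from $\Theta_{k-1}$ by removing only negative values,

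$$\tilde p:=\int_{\theta<0}\nu\le p_{k-1}(u).$$

Put $s(\theta)=1+\theta\xi$, $\bar s=\int s\nu$ and $\rho=s\nu/\bar s$. The means of $\nu$ and $\rho$ satisfy $m_\rho-m_\nu=\xi\kappa$, where $\kappa=\operatorname{Var}_\nu(\theta)/\bar s>0$. Define

$$A_\nu(\theta)=\int_{v<\theta}(m_\nu-v)\,\nu(v)\,dv,$$

and define $A_\rho$ in the same way. Then $\tilde p-p_k(u)=\xi A_\nu(0)/\bar s$ and $p_k'(u)=-A_\rho(0)$. With $H=sA_\nu-\bar sA_\rho$, this gives

$$\tilde p-\{p_k(u)-\xi p_k'(u)\}=\xi H(0)/\bar s. \tag{3.7}$$

The function $H$ vanishes at both ends of $\Theta_k$, and $H'=\xi G$ with $G=A_\nu-\kappa s\nu$. Thus $\int G=0$ and $\xi H(0)=\xi^2\int_{\theta<0}G$. So (3.7) is nonnegative if $G$ is first nonnegative and then nonpositive. Differentiation gives

$$\frac{G'}{\nu}=m_\nu-\theta-\kappa\xi-\kappa\Big\{us(\theta)+\sum_{l<k}\Big(\xi+\frac{\xi_l-\xi}{1+\theta\xi_l}\Big)\Big\}.$$

This is convex in $\theta$, because $\xi_l\le\xi$. Hence $G$ is first nondecreasing, then decreasing, then nondecreasing, with some of these stretches possibly empty. Moreover, $G$ tends to zero at the left end of $\Theta_k$, and $G(1)=-\kappa s(1)\nu(1)\le0$. It therefore has the required pattern of signs. This proves (3.6) and (3.5).

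If no $\xi_k$ is positive, the right side of (3.4) is one. Otherwise $(-1/b,1)\subset\Theta_n$, and the left side is at most $p_n(0)\le K_n(0)$. □

We now construct the function to be used in (3.3). For a symmetric function $g$ of lists and for $\xi\ge-1$, define

$$\mathcal L_\xi g(\eta)=\sum_{k=1}^n(\xi_k-\xi)\,g(\eta-k)+(n+1)\,\xi\,g(\eta). \tag{3.8}$$

Let $*$ be the index of a largest entry of $\eta$. Put $h(\eta)=1$ if $n\ge1$ and

$$\mathbb P\Big(\sum_{k\ne*}\xi_kW_k\le W_0+W_{n+1}\Big)\le\alpha, \tag{3.9}$$

and put $h(\eta)=0$ otherwise. Note that $h(\eta)=1$ forces $\xi_*>0$.

**Proposition 3.4.** *There is a measurable function $g_b(\eta)$, defined whenever $b\ge\xi_k$ for all $k$, which is symmetric in $\eta$, is nonincreasing in $b$, and satisfies $0\le g_b(\eta)\le\prod_k(2+\xi_k)$. For every list $\eta$ and every $\xi\ge-1$,*

$$\alpha+\mathcal L_\xi g_b(\eta)\ge h(\eta)\qquad\text{when } b=\max(\xi_1,\dots,\xi_n,\xi). \tag{3.10}$$

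**Proof.** *Step 1: Construction.* Let $w(\theta)=\alpha-1(\theta<0)$, which has the sign of $\theta$. For $b>0$ put

$$\Phi_\eta(u)=\int_{-1/b}^1w(\theta)M_\eta(\theta)e^{-(1-\theta)u}\,d\theta,\qquad\Lambda(\eta)=\sup_{u\ge0}\Phi_\eta(u).$$

For $b\le0$ put $\Lambda=0$. Define

$$g_b(\eta)=\alpha\int_0^1M_\eta(\theta)\,d\theta-\Lambda(\eta).$$

The polynomial $M_\eta$ is positive inside the range of integration, and $\Phi_\eta(u)\to0$ as $u\to\infty$. Hence $0\le\Lambda(\eta)\le\alpha\int_0^1M_\eta$. Increasing $b$ removes part of the negative contribution to $\Phi_\eta$. This proves everything except (3.10).

We have $\sum_k\xi_kM_{\eta-k}=M_\eta'$ and $nM_\eta-\sum_kM_{\eta-k}=\theta M_\eta'$. Therefore

$$\mathcal L_\xi M_\eta(\theta)=\frac{d}{d\theta}\big\{(1+\theta\xi)M_\eta(\theta)\big\}. \tag{3.11}$$

It follows that the left side of (3.10) equals

$$F(\xi):=\alpha(1+\xi)M_\eta(1)-\mathcal L_\xi\Lambda(\eta).$$

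If $b\le0$, this is nonnegative and $h(\eta)=0$. So fix $b>0$. With $b$ held fixed, $F$ is affine in $\xi$. Also, $\xi<b$ in (3.10) implies $b=\xi_*$. It is therefore enough to prove that $F(b)\ge h(\eta)$, and that $F(-1)\ge h(\eta)$ when $b=\xi_*$.

In both cases $(1+\theta\xi)M_\eta(\theta)$ vanishes at $\theta=-1/b$. Integrating (3.11) by parts on $(-1/b,0)$ and on $(0,1)$ gives

$$\alpha(1+\xi)M_\eta(1)-\mathcal L_\xi\Phi_\eta(u)=e^{-u}+u\,\Phi_{(\eta,\xi)}(u),\qquad u\in\mathbb R, \tag{3.12}$$

where $(\eta,\xi)$ is $\eta$ with $\xi$ appended.

*Step 2: The maximizer.* The function

$$\lambda_\eta(u):=e^u\Phi_\eta'(u)=-\int_{-1/b}^1w(\theta)(1-\theta)M_\eta(\theta)e^{\theta u}\,d\theta$$

decreases strictly from $+\infty$ to $-\infty$. Thus $\Phi_\eta$ increases up to a point $u_\eta\in\mathbb R$ and then decreases to zero. Its maximum $\Phi^*=\Phi_\eta(u_\eta)$ is positive, and $\Lambda(\eta)=\Phi_\eta(\max(u_\eta,0))$.

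We claim that

$$h(\eta)=1\quad\Longrightarrow\quad u_\eta\le0\ \text{ and }\ u_{\eta-k}\le0\ \text{ for all }k. \tag{3.13}$$

Apply Proposition 3.3 to the list $(\eta-*,-1)$. By (3.9) we obtain $\int w(1-\theta)M_{\eta-*}\ge0$, that is, $\lambda_{\eta-*}(0)\le0$. The differences

$$M_\eta-M_{\eta-*}=\theta\xi_*M_{\eta-*},\qquad M_{\eta-k}-M_{\eta-*}=\theta(\xi_*-\xi_k)\prod_{l\ne k,*}(1+\theta\xi_l)$$

become nonnegative when multiplied by $w$. So $\lambda_\eta(0)\le0$ and $\lambda_{\eta-k}(0)\le0$, which proves (3.13).

*Step 3: The endpoint $\xi=b$.* Take $u=\max(u_\eta,0)$. Then $\Lambda(\eta)=\Phi_\eta(u)$ and $\Lambda(\eta-k)\ge\Phi_{\eta-k}(u)$. The coefficients $\xi_k-b$ in (3.8) are nonpositive, so (3.12) yields

$$F(b)\ge e^{-u}+u\,\Phi_{(\eta,b)}(u).$$

Since $\theta w(\theta)\ge0$, we have $\Phi_{(\eta,b)}(u)\ge\Phi_\eta(u)>0$. Hence $F(b)\ge e^{-u}>0$. If $h(\eta)=1$, then $u=0$ by (3.13), and $F(b)\ge1$.

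*Step 4: The endpoint $\xi=-1$, with $b=\xi_*$.* Put $x_k=1+\xi_k\ge0$. Then

$$F(-1)=(n+1)\Lambda(\eta)-\sum_kx_k\Lambda(\eta-k).$$

Since $\Phi_{(\eta,-1)}=-\Phi_\eta'$, identity (3.12) reads

$$(n+1)\Phi_\eta(u)-\sum_kx_k\Phi_{\eta-k}(u)=e^{-u}-u\,\Phi_\eta'(u). \tag{3.14}$$

If $h(\eta)=1$, all the suprema are attained at $u=0$ by (3.13), and (3.14) gives $F(-1)=1$. It remains to show that $F(-1)\ge0$ always.

For $x_k>0$, Bernoulli's inequality gives $1+\theta\xi_k\ge x_k^\theta$ when $0\le\theta\le1$, and the reverse when $\theta\le0$. Thus $w(\theta)(1+\theta\xi_k)x_k^{1-\theta}\ge w(\theta)x_k$. Multiplying by $M_{\eta-k}(\theta)e^{-(1-\theta)u}$ and integrating, we get $\Phi_\eta(u-\log x_k)\ge x_k\Phi_{\eta-k}(u)$. Consequently

$$x_k\Phi_{\eta-k}(u)\le\Phi^*\qquad\text{for all }k\text{ and all real }u. \tag{3.15}$$

This also holds when $x_k=0$.

If $u_\eta\ge0$, then $\Lambda(\eta)=\Phi^*$, and (3.15) gives $F(-1)\ge\Phi^*>0$.

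Suppose that $u_\eta<0$. Define

$$\Delta_k(u)=e^u\Big\{\sup_{v\ge u}\Phi_{\eta-k}(v)-\Phi_{\eta-k}(u)\Big\}=\int_0^\infty e^{-v}\max\{\lambda_{\eta-k}(u+v),0\}\,dv .$$

The second expression follows from Step 2, and it shows that $\Delta_k$ is nonincreasing. Since $\Lambda(\eta)=\Phi_\eta(0)$, identity (3.14) at $u=0$ gives $F(-1)=1-\sum_kx_k\Delta_k(0)$. Now use monotonicity, then (3.15), and then (3.14) at $u_\eta$, where $\Phi'_\eta$ vanishes:

$$\sum_kx_k\Delta_k(0)\le\sum_kx_k\Delta_k(u_\eta)\le e^{u_\eta}\Big\{n\Phi^*-\sum_kx_k\Phi_{\eta-k}(u_\eta)\Big\}=1-e^{u_\eta}\Phi^*.$$

Hence $F(-1)>0$. □

We can now prove the theorems.

**Proof of Theorem 3.2.** If $\mu=0$, the posterior probability in (3.2) is one almost surely. Otherwise put $\xi(x)=\psi(x)/\mu-1$, which has mean zero and is at least $-1$. Write $\xi_k=\xi(Z_k)$.

Suppose first that $T$ is symmetric and bounded. For a sequence $z$, let $\xi(z)$ be the list of its $\xi$-values. In Proposition 3.2 take

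$$\omega(z;x,x')=\{\xi(x)-\xi(x')\}\,g_{b'}(\xi(z)),$$

where $b'$ is the largest $\xi$-value among $x$, $x'$ and the entries of $z$. This function is antisymmetric in $(x,x')$. It is integrable by independence and the bound in Proposition 3.4.

Put $\eta=(\xi_1,\dots,\xi_N)$ and $b=\max(\xi_1,\dots,\xi_T)$. The sum in (3.3) is $\sum_k(\xi_k-\xi_T)g_b(\eta-k)$. The integral satisfies

$$\int\{\xi_T-\xi(x)\}\,g_{\max(b,\xi(x))}(\eta)\,P(dx)\ge g_b(\eta)\int\{\xi_T-\xi(x)\}\,P(dx)=\xi_T\,g_b(\eta).$$

Indeed, where $\xi(x)>b$, the factor in braces is negative and $g_{\xi(x)}\le g_b$. Thus (3.3) implies $\mathbb E\,\mathcal L_{\xi_T}g_b(\eta)\le0$, and (3.10) gives

$$\mathbb E\,h(\eta)\le\alpha. \tag{3.16}$$

For an unbounded symmetric $T$, apply this to the symmetric hereditary times $\min(T,n)$ and let $n\to\infty$.

Let $Y'$ be $Y$ with $Y_T$ and the largest other entry replaced by zero. For $T\ge2$, the event $\sum_kD_kY'_k\le\mu$ is the event

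$$\sum_{k\ne*,T}\xi_kW_k\le W_*+W_T .$$

So $h(\eta)=1$ exactly when $\Pi_{Y'}[0,\mu]\le\alpha$. For $T=1$ neither holds. This proves the assertion for symmetric times.

The order statistics of $Y^\circ$ are at most those of $Y'$, so (3.2) also holds for symmetric times. The event in (3.2) is a symmetric function of $Z_{1:T}$. Proposition 3.1 therefore extends it to all finite hereditary times. □

**Proof of Theorem 3.1.** Part (i) is trivial if $\mu=\infty$. Otherwise condition on the first visits to $i$, as in Section 2.1. If $T=0$, the bound is zero. If $L_\alpha(\underline Y)>\mu$, then $\Pi_{Y^\circ}[0,\mu]<\alpha$ by (2.1) and (2.2). Theorem 3.2 now gives (i).

For (ii), extend $Y_1,\dots,Y_T$ to an infinite i.i.d. sequence. Almost surely its empirical variances tend to $\sigma^2$, and $\max_{k\le n}Y_k=o(\sqrt n)$. For each $n$, let $y$ be any nonnegative vector obtained by lowering at most $r+2$ of $Y_1,\dots,Y_n$. Its average $\bar y$ differs from theirs by $o(n^{-1/2})$, and its empirical variance tends to $\sigma^2$. Now

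$$\sqrt n\Big(\sum_kD_ky_k-\bar y\Big)=\frac{n^{-1/2}\sum_k(y_k-\bar y)(W_k-1)}{n^{-1}\sum_kW_k}.$$

By Lindeberg's theorem, this converges in law to $N(0,\sigma^2)$ given the data. The choice of $y$ for each $n$ was arbitrary, so the quantiles converge uniformly over such choices. Since $T\to\infty$ in probability, the expansion in (3.1) follows, both for $L_\alpha(\underline Y)$ and for $L_\alpha(Y)$.

It remains to show that $V=\sqrt T(\bar Y-\mu)/\sigma$ is asymptotically standard normal. Suppose first that $\psi\le c$. The expansion and part (i), used at every level, give

$$\limsup\mathbb P(V>z)\le\mathbb P(N(0,1)>z)\qquad\text{for all real }z.$$

The same argument for $c-\psi$ gives this inequality for $-V$. Together they prove the convergence.

For general $\psi$, condition again on the first visits, and suppose that some path reaches $i$ in time. Each block of a member of $\mathcal C$ belongs to $\mathcal C$, so $\mathbb P(T>kn)\le\mathbb P(T>n)^k$. Let $m$ be the least integer with $\mathbb P(T>m)\le1/2$. Taking $n=m$ and $n=\lfloor(m-1)/k\rfloor$ gives

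$$\mathbb P(T>km)\le2^{-k},\qquad\mathbb P(T<m/k)\le1-2^{-1/k}.$$

Let $R_l$ be $\max(Y_l-c,0)$ minus its mean, and let $\delta_c^2$ be its variance. By Kolmogorov's inequality,

$$\mathbb P\Big(\Big|\sum_{l\le T}R_l\Big|>\varepsilon\sqrt T\Big)\le2^{-k}+1-2^{-1/k}+\frac{k^2\delta_c^2}{\varepsilon^2}.$$

The right side does not depend on the periods or on the conditioning. It is made arbitrarily small by choosing first $k$ and then $c$ large. The variance of $\min(\psi,c)$ tends to $\sigma^2$, so the general case follows from the bounded one. □

## 4. Remarks and generalizations

The coverage inequality extends to many nonlinear parameters. Let $\gamma$ be a functional of the cycle law, defined at $P$ and at finitely supported laws, and measurable in the weights of the latter. Call $\gamma$ *supported at $P$* if there is a $P$-integrable function $\psi$, bounded below, such that for every finitely supported $P'$,

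$$\gamma(P')>\gamma(P)\quad\Longrightarrow\quad\int\psi\,dP'>\int\psi\,dP. \tag{4.1}$$

The function $\psi$ may depend on $P$ and need not be known.

**Corollary 4.1.** *In the setting of Section 2.1, let $\gamma$ be supported at $P$. Consider all lists $z_1,\dots,z_T$ obtained by completing the unfinished cycles in any way and then replacing at most two cycles by arbitrary ones. Let $L$ be the infimum over these lists of the $\alpha$-quantile of $\gamma(\sum_kD_k\delta_{z_k})$, with $L=-\infty$ if $T=0$. Then $L\le\gamma(P)$ outside an event of probability at most $\alpha$.*

**Proof.** We may assume that $\inf\psi=0$. Put $\mu=\int\psi\,dP$. If $L>\gamma(P)$, then (4.1) gives $\Pi_{\psi(z)}[0,\mu]<\alpha$ for every admissible list $z$. When $\mu=0$, the true list almost surely violates this.

When $\mu>0$, start from the true list. Replace the two cycles with the largest values of $\psi$ (the only cycle if $T=1$) by cycles whose values tend to zero. The posteriors converge weakly to $\Pi_{Y^\circ}$, which is either atomless or concentrated at zero. Hence $\Pi_{Y^\circ}[0,\mu]\le\alpha$, and Theorem 3.2 applies. □

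For example, let $R\ge0$ be the reward in a cycle, discounted at rate $\beta>0$. The total expected discounted reward from state $i$ is

$$v=\frac{\int R\,dP}{1-\int e^{-\beta\ell}\,dP},$$

where $0/0$ is read as $0$. If $v$ is finite, this functional is supported by $\psi=R+ve^{-\beta\ell}$. A unit reward at each visit to $j$ gives the Laplace–Stieltjes transform of the Markov renewal function. If $X$ is the sojourn time in $i$, then a quantile $q$ of $X$ is supported by $1(X>q)$, and a finite variance is supported by $(X-\mathbb EX)^2$.

We next show that the fixed-sample theorem can fail under our sampling scheme, even if the last sojourn is followed to its end. Take a renewal process whose sojourns $Y_k$ equal $1/\varepsilon$ with probability $\varepsilon/2$, equal $2/\varepsilon$ with probability $\varepsilon/4$, and are zero otherwise. Their mean is one. Let $t=1/\varepsilon$, and let $K=\Pi_{(Y,0)}[0,1]$ be Gaffke's statistic for the $T$ sojourns begun by time $t$.

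The nonzero values of $\varepsilon Y$ form one of three patterns. As $\varepsilon\to0$, the pattern and $u=\varepsilon T$ converge jointly in law. The statistic $K$ converges to $F(u)$, where $F$ is the distribution function of the sum of exponential variables shown below.

| Pattern | Limiting subdensity of $u$ | Sum | Subdensity divided by $F'$ |
|---|---|---|---|
| $(2)$ | $\tfrac14e^{-3u/4}$ | $2W_1$ | $\tfrac12e^{-u/4}$ |
| $(1,1)$ | $\tfrac14ue^{-3u/4}$ | $W_1+W_2$ | $\tfrac14e^{u/4}$ |
| $(1,2)$ | $\tfrac18ue^{-3u/4}$ | $W_1+2W_2$ | $u/\{16\sinh(u/4)\}$ |

The three $\alpha$-quantiles are $O(\alpha)$, $\sqrt{2\alpha}+O(\alpha)$ and $O(\sqrt\alpha)$. Integrating the last column against $dF$ up to these quantiles gives

$$\lim_{\varepsilon\to0}\mathbb P(K\le\alpha)=\alpha+\frac{(2\alpha)^{3/2}}{48}+O(\alpha^2).$$

This exceeds $\alpha$ for small $\alpha$.

Theorem 3.2 covers other observational schemes as well. Random periods that are independent of the process are handled by conditioning. One may also stop at the cycle in which a given number of transitions is reached, a cost budget is exhausted, a given set is hit, or every state of a finite set has been visited. Each of these is a hereditary time, and so are their minima and maxima. The theorem applies whenever the time is almost surely finite.

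The results have the following limits.

- The guarantee holds for each choice of periods, and not simultaneously over all of them.
- With many short paths the bound remains valid but can be very conservative, because each path may contribute an unfinished cycle.
- The width in (3.1) is that of the average over cycles. For a parameter involving several states, an estimator that uses the full transition structure may have smaller variance.
- We do not claim that two replacements are necessary. One is needed, as $T\equiv1$ shows. We have not determined whether one suffices, or whether Gaffke's statistic is valid for the finished cycles of a single path.
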